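# Memory and matching moments in noiseless single-index learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Gaussian single-index model in $\mathbb R^d$ with generative exponent $k\ge3$, whose labels may be exact real numbers. We prove that a one-pass learner with $M$ bits of memory needs $(d^2/(M+d))^{k/2}$ samples, up to logarithmic factors, to estimate or even detect the hidden direction. For a fixed model and nearly linear memory the bound is tight: the optimal sample size for estimation is $d^{k/2+o(1)}$. The lower bound also holds in non-Gaussian component analysis, for every sub-Gaussian hidden law that matches $k-1$ Gaussian moments. For a noiseless periodic neuron of frequency at least $\sqrt d$, one-pass estimation requires $\Omega(d^2)$ bits or $e^{\Omega(d)}$ samples.

## 1 Exact labels and finite memory

When the labels of Gaussian inputs are exact linear measurements, limiting a learner to $O(d^2)$ bits multiplies its sample size by at least a constant times $\log(1/\epsilon)$ [11]. We show that a nonlinear link can make the cost of limited memory polynomial, or even exponential, in the dimension. This cost is paid before the learner has constant correlation with the signal. It is governed by the number of Gaussian moments that survive conditioning on the label.

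**Definition 1.1 (Hidden-direction model).** Let $(z,y)$ be a random pair, with $z$ real and $y$ in a standard Borel space. Let $\nu_y$ be the law of $z$ given $y$, and let $g\sim N(0,I_d)$ be independent of the pair. For $s\in S^{d-1}$, write $P_s$ for the law of $(x,y)$, where
$$x=zs+(I-ss^\top)g .$$
The null law $Q$ is the law of $(g,y)$.

The model has *order at least $k$* if almost every $\nu_y$ has the same moments as $N(0,1)$ in degrees $1,\dots,k-1$. It is *$\kappa$-sub-Gaussian* if $\Pr\{|z|>u\}\le2e^{-u^2/(2\kappa^2)}$ for all $u\geq 0$.

If $z\sim N(0,1)$, this is a *single-index model*: $x$ is standard Gaussian, and $y$ depends on it through $\langle x,s\rangle$. The largest admissible $k$ is then the *generative exponent* [6]. Deterministic labels $y=\phi(\langle x,s\rangle)$ are allowed, and they can have arbitrarily large generative exponent [6]. A constant label gives non-Gaussian component analysis. In either case $P_s$ may be singular with respect to $Q$.

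**Definition 1.2 (Finite-state learner).** A learner with $M$ bits and $T$ samples starts in a state $w_0$ and computes $w_t=F_t(w_{t-1},x_t,y_t)$ for $1\le t\le T$. Each $w_t$ takes at most $2^M$ values. The unit output $\hat s$ is a function of $w_T$. The rules are arbitrary Borel maps. They may depend on the model, on $d$, and measurably on a random seed independent of the signal and the data.

Let $\sigma$ be uniform probability on $S^{d-1}$. Under $\mathbb P$, the signal is $S\sim\sigma$, and the samples are conditionally independent with law $P_S$. Logarithms are natural.

**Theorem 1.3 (Memory and matching moments).** *For every $\kappa\ge1$ there is $d_\kappa$ with the following property. Let $d\ge d_\kappa$, $k\ge3$, $M\ge0$ and $T\ge1$ be integers, and put $\ell=\log(dT)$. Consider a $\kappa$-sub-Gaussian model of order at least $k$. If*
$$T\le\left(\frac{d^2}{(M+d)\,\ell^{10}}\right)^{k/2},\tag{1}$$
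*then every learner in Definition 1.2 satisfies*
$$\mathbb P\{\langle\hat s,S\rangle^2>4\ell^{-3}\}\le 1/d .$$
*Moreover, the law of $w_T$ is within total variation distance $1/\ell$ of its law on null samples.*

The model and $k$ may vary with $d$. For a fixed single-index model, Section 1.2 gives a matching algorithm.

**Corollary 1.4 (Nearly linear memory).** *Fix a single-index model with finite generative exponent $k\ge3$. There is $C$ such that, whenever $Cd\log d\le M\le d^{1+o(1)}$, the least $T$ for which some learner in Definition 1.2 achieves $\mathbb P\{|\langle\hat s,S\rangle|\ge1/2\}\ge2/3$ is $d^{k/2+o(1)}$.*

For periodic links the method reaches quadratic memory with no logarithmic loss.

**Theorem 1.5 (Exact periodic labels).** *There are absolute constants $c,\omega_0,d_0>0$ with the following property. Let $d\ge d_0$ and $\omega\ge\omega_0$. Let $x\sim N(0,I_d)$ and $y=\phi(\omega\langle x,S\rangle)$, where $\phi$ is any Borel function of period $2\pi$. If*
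$$M\le cd^2,\qquad T\le c\,d\,\exp\!\big(c\min\{\omega^2,d\}\big),$$
*then every learner in Definition 1.2 has $\mathbb P\{|\langle\hat s,S\rangle|\ge1/2\}\le e^{-cd}$.*

All three results concern one pass. We do not claim that (1) is optimal when $M$ is polynomially larger than $d$.

### 1.1 The sample problem and its predecessors

Damian, Pillaud-Vivien, Lee, and Bruna [6] introduced the generative exponent. They showed that nearly linearly many samples identify the direction, whereas statistical-query and low-degree methods need about $d^{k/2}$. The analogous statistical-query bound for non-Gaussian component analysis goes back to Diakonikolas, Kane, and Stewart [7].

With exact observations, such bounds need not extend to all efficient algorithms. Lattice reduction learns a noiseless cosine neuron [15]. It also solves the model $z=\pm1$, which has order four, from $d+1$ samples [16]. Theorem 1.3 shows that the threshold $d^{k/2}$ does bind every one-pass algorithm with nearly linear memory, whatever its running time.

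The closest memory bound is due to Pensia, Gupta, Verchand, Sharan, and Vedantam [12, Theorem 1.4]. They extend the method of Raz [13] and of Garg, Raz, and Tal [9] to non-Gaussian component analysis. Their hidden law must have a bounded density ratio, and it must satisfy a uniform smoothing condition stronger than moment matching. In our notation, with $k$ even, they obtain $T\gtrsim(d^2/M)^{k/4}$.

For $M\ge d$, Theorem 1.3 squares that bound up to logarithms. It also replaces both hypotheses by moment matching and a tail bound. The result of [12] has no logarithmic loss, so it remains stronger on its own instances when $M$ is within a sufficiently small power of $\ell$ of $d^2$.

Dudeja and Hsu [8] prove multi-pass bounds with a better dependence on $M$. For hidden-direction models they need a signal strength that vanishes with $d$, which excludes a fixed link. Barzilai and Shamir [1] prove hardness of periodic targets for stochastic gradient descent on two-layer networks.

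Sharan, Sidford, and Valiant [14] proved the first superlinear memory bound for regression, with slightly noisy labels. The exact linear case was settled in [11], our starting point. From [11] we take the learner model, a bound for spherical balls, and the plan of paying for memory through a high moment of an exact projection density. Its block estimate pays for the memory again in every block. A stream of length $d^{k/2}$ requires an argument that pays only once.

### 1.2 Why the scale $d^{k/2}$ is natural

The following partial-trace iteration is a variant of known methods [5, 6]. We include it to verify the bit count in Corollary 1.4.

Fix a single-index model with generative exponent $k\geq 3$. Let $\mathrm{He}_n$ be the monic Hermite polynomials. Set $\zeta(y)=\operatorname{sign}\mathbb E[\mathrm{He}_k(z)\mid y]$, so that $\lambda=\mathbb E[\zeta(y)\mathrm{He}_k(z)]>0$. Write $\xi=x+ig'$, with $g'$ an independent standard Gaussian vector. The dot product is bilinear. For a unit vector $v$, and $j\in\{1,2,3\}$ of the same parity as $k$, define
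$$V_{j,v}(x,y)=\zeta(y)\,\mathbb E_{g'}\big[\xi\,(\xi\cdot v)^{j-1}(\xi\cdot\xi)^{(k-j)/2}\big].$$
The components of $\xi$ orthogonal to $s$ have vanishing holomorphic moments. Hence the mean of $V_{j,v}$ is $\lambda\langle v,s\rangle^{j-1}s$. By Jensen and Hölder, its second moment in any unit direction is at most $C_kd^{(k-j)/2}$.

One round averages $V_{j,v}$ over $\lceil d^{k/2}\log^3d\rceil$ fresh samples and normalizes the result. Use $d^{1/2-j/4}(\log d)^{-1/2}$ as the unit of length. With probability $1-O(\log^{-2}d)$, the sampling error has norm at most $1$, and its component along $s$ is at most $d^{-1/2}$. If $\alpha=|\langle v,s\rangle|$, the mean has length
$$B=\lambda\alpha^{j-1}d^{j/4-1/2}\sqrt{\log d}.$$
When $B\ge2d^{-1/2}$, the angle between the new vector and the line through $s$ has cotangent at least $B/2$.

For even $k$, use $j=2$ from a random start, which has $\alpha\ge d^{-1/2}(\log d)^{-1/4}$ with probability $1-o(1)$. For odd $k$, one round with $j=1$ gives $\alpha\ge d^{-1/4}$, and later rounds use $j=3$. In both cases $B\ge\lambda\alpha\sqrt{\log d}$ from then on. Thus $O(\log d)$ rounds give $\alpha=1-o(1)$ with probability $1-o(1)$.

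The algorithm uses $O(d^{k/2}\log^4d)$ samples. It stores $v$ and one running sum, whose entries are polynomially bounded with high probability. Rounding $v$ and each summand to a sufficiently fine inverse-polynomial grid changes these estimates negligibly. So $O_k(d\log d)$ bits suffice.

### 1.3 A proof conditioned on both endpoints

We show that no interval of the run has likelihood ratio above $e^h$ against the null. Section 2 bounds the logarithm of this ratio by $M/q$ plus a sum of one-sample Rényi divergences of order $q$. Each divergence is evaluated at the posterior given the current state and both endpoints of the interval. The inequality uses densities only for these mixtures, which is why it applies to exact labels.

A bound of $e^h$ on the posterior density is not enough. It permits a posterior mean of squared length about $h/d$, and in general this limits $q$ to about $d/h$. The resulting inequality $h\lesssim Mh/d$ is empty once $M$ exceeds $d$.

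We therefore also track a Poisson-kernel energy with parameter $\gamma=h/d$. While the likelihood bounds hold, this energy stays bounded for about $\gamma^{-k}$ samples (Section 5). Bounded energy in turn allows $q\approx d\gamma$ (Section 4). The two estimates sustain each other once $M/(d\gamma)\ll d\gamma$, that is, for $\gamma$ slightly above $\sqrt M/d$.

## 2 The likelihood of one interval

This section applies to any measurable family $P_s$ and any law $Q$. We fix the seed from now on. All bounds are uniform in it and can be averaged at the end.

Write $Y_t=(x_t,y_t)$ and $P_\mu=\int P_s\,d\mu(s)$. Let $D$ denote relative entropy, and put
$$D_q(P\|Q)=\frac1{q-1}\log\int\Big(\frac{dP}{dQ}\Big)^q dQ,\qquad H(\mu)=\log\Big\|\frac{d\mu}{d\sigma}\Big\|_\infty .$$
For $a\le b$, let $P_s^{ab}(u,v)$ be the probability that the learner, started in state $u$ at index $a$ and given samples from $P_s$, is in state $v$ at index $b$. Define $Q^{ab}$ in the same way, and set
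$$L_{ab}=\frac{P_S^{ab}(w_a,w_b)}{Q^{ab}(w_a,w_b)} .$$
The numerator is almost surely positive. A zero denominator gives $L_{ab}=\infty$.

**Lemma 2.1 (Endpoint inequality).** *Let $a<b$ and $q\ge2$. Let $E$ be an event of probability $e^{-\Lambda}>0$, and write $\mathbb P'$ and $\mathbb E'$ for conditioning on $E$. Let $\mu_t$ be the $\mathbb P'$-law of $S$ given $U_t=(w_a,w_t,w_b)$. Then*
$$\mathbb E'\log L_{ab}\le3\Lambda+\frac M{q-1}+\sum_{t=a}^{b-1}\mathbb E'D_q(P_{\mu_t}\|Q).\tag{2}$$

The proof charges the final state for what it knows about each sample given the preceding state, as in [4]. It then uses a discrete form of Markovian projection [10].

*Proof.* Put $I=\mathbb E'\log(1/P_S^{ab}(w_a,w_b))$. The $\mathbb P$-mean of $1/P_S^{ab}(w_a,w_b)$ is at most $2^M$. Jensen's inequality gives $I\le M+\Lambda$.

Let $Y=(Y_{a+1},\dots,Y_b)$. Under $\mathbb P$ and given $(S,w_a,w_b)$, the law of $Y$ is $P_S^{\otimes(b-a)}$ conditioned to carry $w_a$ to $w_b$. On that event its density is $1/P_S^{ab}(w_a,w_b)$. Since $D(\mathbb P'\|\mathbb P)=\Lambda$,
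$$\mathbb E'D\big(\mathbb P'_{Y\mid S,w_a,w_b}\,\big\|\,P_S^{\otimes(b-a)}\big)\le I+\Lambda .$$
Expand the left side by the chain rule. The term for $Y_{t+1}$ is conditioned on $(S,w_a,w_b,Y_{a+1},\dots,Y_t)$, and these variables determine $U_t$. Let $\pi_t$ be the $\mathbb P'$-law of $Y_{t+1}$ given $U_t$. Joint convexity of relative entropy yields
$$\sum_t\mathbb E'D(\pi_t\|P_{\mu_t})\le I+\Lambda.\tag{3}$$
The Donsker–Varadhan inequality, applied to $(q-1)\log(dP_\mu/dQ)$, gives
$$D(\pi\|Q)\le\frac q{q-1}D(\pi\|P_\mu)+D_q(P_\mu\|Q).\tag{4}$$

Now fix endpoints $(u,v)$ of positive $\mathbb P'$-probability. Run the learner from $u$, drawing each new sample from $\pi_t$ evaluated at $(u,\text{current state},v)$. By induction, the state at index $t$ has the $\mathbb P'$-law of $w_t$ given the endpoints. In particular the run ends at $v$ almost surely.

By data processing, the relative entropy of this sample sequence with respect to $Q^{\otimes(b-a)}$ is at least $\log(1/Q^{ab}(u,v))$. Apply the chain rule and average over the endpoints:
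$$\mathbb E'\log\frac1{Q^{ab}(w_a,w_b)}\le\sum_t\mathbb E'D(\pi_t\|Q).$$
Insert (3) and (4), and subtract $I$. The terms outside the sum total $\Lambda+(I+\Lambda)/(q-1)$, which proves (2). ∎

Fix $h>0$, and call an interval $[a,b]$ *large* if $L_{ab}>e^h$. Let $G_j$ be the event that no interval with right endpoint at most $j$ is large. Let $E_{ab}$ be the event that $G_{b-1}$ holds and $[a,b]$ is the shortest large interval ending at $b$. These events cover the complement of $G_T$.

Stopping at a large likelihood comes from [13, 9]. Checking every interval and isolating the first violation is also used by Zhang [17].

**Lemma 2.2 (Posteriors at the first violation).** *Suppose $\mathbb P(E_{ab})\ge\delta>0$, and take $E=E_{ab}$ in Lemma 2.1. Then*
$$\mathbb E'e^{H(\mu_t)}\le e^{3h}/\delta\quad(a<t<b),\qquad \mathbb E'H(\mu_a)\le2M+\log(1/\delta).$$

*Proof.* On $U_t=u$, the density of $\mu_t$ is
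$$\frac{\mathbb P(U_t=u,\ E\mid S=s)}{\mathbb P(E)\,\mathbb P'(U_t=u)}.\tag{5}$$
Let $a<t<b$. If the numerator is positive, the three ratios $L_{0a},L_{at},L_{tb}$ at $(s,u)$ are at most $e^h$. By the Markov property, the numerator is then at most $e^{3h}$ times the null probability of $u$. Summing over $u$ proves the first bound.

For the second, bound the numerator by one. The entropy of $U_a$ is at most $2M$. ∎

**Proposition 2.3 (The cost of a violation).** *Let $2\le q\le d$, $\beta\ge1$, $\eta\ge0$ and $0<\delta\le1/T$, with $e^{3h}\le\delta^2e^d$. Assume that every probability measure $\mu$ with bounded density satisfies*
$$D_q(P_\mu\|Q)\le\beta+4H(\mu)/d.\tag{6}$$
*Suppose that $\mathbb P(E_{ab})\ge\delta$, and that $\mathbb P'\{D_q(P_{\mu_t}\|Q)>\eta\}\le3\delta$ for each $a<t<b$. Then, with an absolute constant $C_0$,*
$$h\le C_0\big(\log(1/\delta)+M/q+\beta+T\eta\big).\tag{7}$$

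*Proof.* The left side of (2) is at least $h$. By (6) and Lemma 2.2, the term $t=a$ is at most $\beta+4(2M+\log(1/\delta))/d$.

For $t>a$, use $H\le d+e^{H-d}$. The expectation of $H(\mu_t)$ over the exceptional event is at most $3\delta d+e^{3h-d}/\delta\le4\delta d$. So each such term is at most $\eta+3\delta\beta+16\delta$. Sum over $t$. ∎

## 3 Exact Gaussian projection in frequency

A one-sample divergence is controlled by the density of $\langle x,s\rangle$ for $s\sim\mu$. Theorem 3.1 of [11] bounds the size of such a density. We also need its high frequencies to be negligible.

Write $\hat\mu(\xi)=\int e^{i\xi\cdot s}d\mu(s)$. Norms of functions of $x$ refer to $N(0,I_d)$. We assume that $d$ is large.

**Lemma 3.1 (Fourier decay).** *There are absolute constants $C_1,C_2$ with the following property. Let $\mu$ be a probability measure with $H=H(\mu)<\infty$, and let $2\le p\le(d-1)/2$. With $\tau_0=\sqrt{C_1d}\,e^{H/(d-1)}$,*
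$$\|\hat\mu(\tau x)\|_p\le\min\{1,\tau_0^2/\tau^2\}.\tag{8}$$
*If also $H\le d$, and $\Theta>0$ satisfies $p\Theta^2\ge C_2d$, then*
$$\|\hat\mu(\tau x)\|_p\le e^{-d/p}\,\Theta^2/\tau^2\qquad(|\tau|\ge\Theta).\tag{9}$$

*Proof.* Let $p'=p/(p-1)$. The sharp Hausdorff–Young inequality [2] states that
$$\int|\hat f|^p\le(2\pi)^d\big(p'^{\,p-1}/p\big)^{d/2}\|f\|_{p'}^p .$$
Here $p'^{\,p-1}\le e$. For a probability density $f$ on $\mathbb R^d$, also $\|f\|_{p'}^p\le\|f\|_\infty$.

Take $f=\mu*N(0,I_d/(p\tau^2))$, so that $|\hat f(\xi)|^p=|\hat\mu(\xi)|^pe^{-|\xi|^2/(2\tau^2)}$. After collecting constants,
$$\mathbb E|\hat\mu(\tau x)|^p\le e^{d/2}\sup_u\int e^{-p\tau^2|s-u|^2/2}\,d\mu(s).$$

A ball of radius $r$ centered on the sphere has $\sigma$-mass at most $r^{d-1}$ [11, Lemma 2.1]. Any ball of radius $r$ therefore has mass at most $(2r)^{d-1}$. Integration over level sets bounds the supremum by $e^H(8/(p\tau^2))^{(d-1)/2}\Gamma((d+1)/2)$. Hence, with $C_1=8e^2$,
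$$\mathbb E|\hat\mu(\tau x)|^p\le e^H\Big(\frac{C_1d}{p\tau^2}\Big)^{(d-1)/2}.$$
Since $(d-1)/p\ge2$, this gives (8). Under the further hypotheses and with $C_2=e^6C_1$, the right side is at most $e^{-d}(\Theta/|\tau|)^{d-1}$. This gives (9). ∎

For almost every $x$, (8) shows that the projection of $\mu$ has the continuous density
$$p_x(z)=\frac1{2\pi}\int e^{-i\tau z}\hat\mu(\tau x)\,d\tau,\qquad\Big\|\sup_zp_x(z)\Big\|_p\le\tau_0.\tag{10}$$

## 4 One sample from a regular posterior

Sections 4–6 assume the hypotheses of Theorem 1.3. Constants $C,c$ may depend on $\kappa$, and $d$ is large in terms of $\kappa$. Set
$$\gamma=\frac{\ell^2\sqrt{M+d}}d,\qquad h=d\gamma,\qquad\varepsilon=e^{-10\ell}.$$
Condition (1) says $T(\ell^3\gamma)^k\le1$. It follows that
$$\gamma\le\ell^{-3},\qquad d\gamma^2\ge\ell^4,\qquad d\ge\ell^{10},\qquad T(\ell^2\gamma)^k\le\ell^{-3}.\tag{11}$$
If $k>\lceil\ell\rceil$, replace it by $\lceil\ell\rceil$. Then (11) still holds, because $e^\ell\ell^{-\ell}\le\ell^{-3}$. From here on we use (11) in place of (1).

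### 4.1 Bounded hidden coordinates

The identity $\mathrm{He}_n(z)=\mathbb E(z+ig)^n$, for a scalar standard Gaussian $g$, gives
$$|\mathrm{He}_n(z)|\le(|z|+\sqrt n)^n.\tag{12}$$
Take $Z=C\sqrt\ell$ large enough that $\mathbb E\,\mathrm{He}_n(z)^2\le Z^{2n}$ for $n<k$, and that $k\Pr\{|z|>Z\}^{1/2}\le\varepsilon^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_{n=0}^{k-1}Z^{-n}|\mathrm{He}_n(z)|\,\mathbf 1_{\{|z|>Z\}}\le\varepsilon^2 .$$
Outside a set of labels of probability at most $\varepsilon$, the conditional expectation of this sum is at most $\varepsilon$. For these labels, condition $\nu_y$ on $[-Z,Z]$. For each remaining label, use one fixed law obtained in this way.

This leaves $Q$ unchanged and alters the whole experiment by at most $2T\varepsilon$ in total variation. We may therefore assume that every $\nu_y$ is supported on $[-Z,Z]$ and satisfies
$$\Big|\int\mathrm{He}_n\,d\nu_y\Big|\le2\varepsilon Z^n\qquad(1\le n<k).\tag{13}$$

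**Lemma 4.1 (The exact mixture density).** *Let $\varphi$ be the standard normal density. For a finite measure $\mu$ with bounded density,*
$$\frac{dP_\mu}{dQ}(x,y)=\int\frac{p_x(z)}{\varphi(z)}\,\nu_y(dz),\qquad \mathbb E_Q\Big(\frac{dP_\mu}{dQ}\Big)^2=\iint\chi(\langle s,s'\rangle)\,d\mu(s)\,d\mu(s').\tag{14}$$
*The function $\chi$ does not depend on $\mu$. It satisfies*
$$0\le\chi(\rho)\le\frac{e^{Z^2}}{\sqrt{1-\rho^2}},\qquad \chi(\rho)\le1+\frac{3}{T\ell^3}\quad\text{for }|\rho|\le64\gamma.\tag{15}$$
*Moreover, (6) holds with $\beta=C\ell$ for $2\le q\le(d-1)/2$.*

*Proof.* By homogeneity, assume that $\mu$ is a probability measure. Let $F$ be bounded and continuous, and let $s\sim\mu$ be independent of $g$. The functions
$$z\mapsto\varphi(z)\,\mathbb EF\big(zs+(I-ss^\top)g\big)\quad\text{and}\quad z\mapsto\mathbb E[F(g)p_g(z)]$$
are continuous. Both are densities of the measure $\mathbb E[F(g);\langle g,s\rangle\in dz]$, so they agree at every $z$. Integrating against $\nu_y(dz)/\varphi(z)$ proves the first identity. With (10) it gives $\|dP_\mu/dQ\|_{L^q(Q)}\le\sqrt{2\pi}\,e^{Z^2/2}\tau_0$, and hence (6).

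Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$. Fourier inversion gives
$$\mathbb E[p_x(z)p_x(z')]=\iint\varphi_{\langle s,s'\rangle}(z,z')\,d\mu\,d\mu .$$
The exchange of integrals is justified by (8) and the integrability of $(1-\langle s,s'\rangle^2)^{-1/2}$. So the second identity holds with
$$\chi(\rho)=\mathbb E_y\iint\frac{\varphi_\rho(z,z')}{\varphi(z)\varphi(z')}\,d\nu_y\,d\nu_y=\sum_{n\ge0}\frac{\rho^n}{n!}\,\mathbb E_y\Big(\int\mathrm{He}_n\,d\nu_y\Big)^2,$$
where the last step is Mehler's formula.

The integral form gives the first bound in (15). By (12), the $n$th coefficient of the series is at most $(4eZ^2)^n$. For $|\rho|\le64\gamma$, (13) therefore gives $\chi(\rho)\le1+\varepsilon+2(C\ell\gamma)^k$. Now use (11). ∎

### 4.2 Poisson energy and high moments

For $0\le r<1$, the Poisson operator $\mathcal P_r$ multiplies spherical harmonics of degree $j$ by $r^j$. Its kernel, as a function of $\rho=\langle s,s'\rangle$, is
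$$K_r(\rho)=\frac{1-r^2}{(1-2r\rho+r^2)^{d/2}}>0.$$
Beckner [3] proved that
$$\|\mathcal P_rf\|_{L^{p_2}(\sigma)}\le\|f\|_{L^{p_1}(\sigma)}\quad\text{if } 1<p_1\le p_2\text{ and } r^2\le\frac{p_1-1}{p_2-1}.\tag{16}$$
Define the energy
$$\mathcal E(f)=\|\mathcal P_{\sqrt\gamma}f\|_2^2=\iint K_\gamma(\langle s,s'\rangle)f(s)f(s')\,d\sigma\,d\sigma .$$
It is monotone on nonnegative functions, and $\mathcal E(f)\ge(\int f\,d\sigma)^2$. Call a probability measure $\mu=f\sigma$ *regular* if $H(\mu)\le d$ and $\mathcal E(f)\le e^{12\ell}$.

**Proposition 4.2 (One-sample bound).** *There is an integer $q$ with $ch/\ell^2\le q\le h/\ell^2$ such that every regular $\mu$ satisfies*
$$D_q(P_\mu\|Q)\le Cq(\gamma^k+\varepsilon).$$

*Proof.* Let $\Theta=C'Z$, where $C'$ is a large absolute constant fixed in Step 3. Then let $q_0=c'h/\ell^2$, where $c'>0$ is small. For $2\le p\le q_0$, put
$$R=\frac{4\Theta}{\sqrt{\max\{p/q_0,\gamma\}}}\ \ge\ 4\Theta .$$

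*Step 1: harmonic components.* Let $f_j$ be the degree-$j$ component of $f$, extended as a homogeneous harmonic polynomial. The probability density $\tilde f=\mathcal P_{\sqrt\gamma}f$ has components $\tilde f_j=\gamma^{j/2}f_j$. Take $r=12\ell$. Hölder's inequality, interpolation between $L^1$ and $L^2$, and (16) give
$$\|\tilde f_j\|_2^2=\langle\tilde f,\tilde f_j\rangle\le\|\tilde f\|_2^{2/r}\|\tilde f_j\|_r\le e\,r^{j/2}\|\tilde f_j\|_2 .$$
Thus $\|f_j\|_{L^2(\sigma)}^2\le A^j$ for all $j\ge0$, where $A=C\ell/\gamma$.

The definition of $R$ gives $R^2\le16\Theta^2q_0/p$ and $R^4\le256\Theta^4q_0/(p\gamma)$. For small $c'$ we conclude that
$$R^2\le\frac d{16pA},\qquad R^4\le\frac d{64p}.\tag{17}$$

*Step 2: Taylor coefficients.* Let $\xi=x+ig$, with $g$ an independent standard Gaussian vector. Consider the entire function
$$\Phi_x(\zeta)=\int e^{\zeta\langle x,s\rangle-\zeta^2/2}d\mu(s)=\mathbb E_g\int e^{\zeta\,\xi\cdot s}d\mu(s)=\sum_{n\ge0}c_n(x)\zeta^n .$$
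Here $c_0=1$. Put $d_j=\mathbb E|g|^{2j}=d(d+2)\cdots(d+2j-2)$. Comparing homogeneous terms in the identity $\mathbb E[e^{v\cdot g}f_j(g)]=e^{v\cdot v/2}f_j(v)$ shows that
$$\int e^{v\cdot s}f_j(s)\,d\sigma(s)=f_j(v)\sum_{m\ge0}\frac{(v\cdot v)^m}{2^m\,m!\,d_{j+m}}\qquad(v\in\mathbb C^d).$$
Since $d_{j+m}\ge d_jd^m$,
$$\sup_{|\zeta|\le R}|\Phi_x(\zeta)|\le\mathbb E_g\Big[e^{R^2|\xi\cdot\xi|/(2d)}\sum_{j\ge0}\frac{R^j|f_j(\xi)|}{d_j}\Big].\tag{18}$$

We bound both factors in $L^{2p}$ of the pair $(x,g)$. The coefficient tensor of $f_j$ is traceless, so Wick's formula gives $\mathbb E|f_j(\xi)|^2=2^jd_j\|f_j\|_{L^2(\sigma)}^2$. Gaussian hypercontractivity then yields $\|f_j(\xi)\|_{2p}/d_j\le(4pA/d)^{j/2}$. By (17), the series in (18) has norm at most $2$.

The real and imaginary parts of $\xi\cdot\xi$ each have moment generating function $(1-4\theta^2)^{-d/2}$. Hence $\mathbb Ee^{\theta|\xi\cdot\xi|}\le4e^{16d\theta^2}$ for $0\le\theta\le1/8$. Take $\theta=pR^2/d$. By (17), $\theta\le1/8$ and $16d\theta^2\le p/4$. So the exponential factor also has norm at most $2$.

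Jensen's inequality, Hölder's inequality and Cauchy's estimate now give
$$\|c_n\|_p\le4R^{-n}\qquad(n\ge0).\tag{19}$$

*Step 3: the exact density.* We have $\hat\mu(\tau x)=e^{-\tau^2/2}\Phi_x(i\tau)$. The inverse Fourier transform of $(i\tau)^ne^{-\tau^2/2}$ is $\mathrm{He}_n\varphi$. With $m=\lfloor\Theta^2/2\rfloor$, it follows that
$$\begin{aligned}\sup_z\Big|p_x(z)-\varphi(z)\sum_{n<m}c_n\mathrm{He}_n(z)\Big|\le{}&\int_{|\tau|\le\Theta}\sum_{n\ge m}|c_n||\tau|^n\,d\tau+\int_{|\tau|>\Theta}|\hat\mu(\tau x)|\,d\tau\\&+\int_{|\tau|>\Theta}e^{-\tau^2/2}\sum_{n<m}|c_n||\tau|^n\,d\tau .\end{aligned}$$
We take the $L^p$ norm of each term.

By (19), the first is at most $16\Theta\,4^{-m}$. For the second, apply (9) with exponent $C_2d/\Theta^2$, which lies between $p$ and $(d-1)/2$. This gives the bound $2\Theta e^{-\Theta^2/C_2}$. In the third, $(|\tau|/\Theta)^m\le e^{\tau^2/4}$, so (19) gives the bound $8\int_{|\tau|>\Theta}e^{-\tau^2/4}d\tau$.

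Choose $C'$ so that the total is at most $\varepsilon\varphi(Z)$. Let $\Delta=dP_\mu/dQ-1$, and insert the approximation into (14). By (13) and (19), the degrees $1\le n<k$ contribute at most $3\varepsilon$ to $\|\Delta\|_{L^p(Q)}$. For $k\le n<m$, (12) bounds $|\mathrm{He}_n|$ by $(2\Theta)^n$ on $[-Z,Z]$. These degrees contribute at most $8(2\Theta/R)^k\le(4\Theta/R)^k$. Therefore
$$\|\Delta\|_{L^p(Q)}\le\eta_0+(p/q_0)^{k/2},\qquad\eta_0=4\varepsilon+\gamma^{k/2}.\tag{20}$$

*Step 4: summing the moments.* Put $q=\lfloor q_0/12\rfloor$. Since $\mathbb E_Q\Delta=0$, the binomial theorem and (20) give
$$\mathbb E_Q(1+\Delta)^q\le1+\sum_{p=2}^q\frac{(2q\eta_0)^p}{p!}+\sum_{p=2}^q\Big(\frac{2eq}{q_0}\Big(\frac p{q_0}\Big)^{k/2-1}\Big)^p .$$
The inequality $e^v-v\le e^{v^2}$ bounds the first two terms together by $e^{4q^2\eta_0^2}$. The last sum is at most
$$\sum_{p\ge2}2^{-p}(p/q_0)^{k-2}\le q_0^2(Ck/q_0)^k\le q_0^2\gamma^k,$$
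because $k\le\lceil\ell\rceil$ and $d\gamma^2\ge\ell^4$. Thus $\log\mathbb E_Q(1+\Delta)^q\le4q^2\eta_0^2+q_0^2\gamma^k$. Divide by $q-1$. ∎

## 5 From one sample to a finite stream

It remains to show that the posteriors of Section 2 are regular. Forgetting can only lower the energy, because the Poisson kernel is positive definite. Discarding paths can only lower it, because the kernel is positive. We must bound the increase caused by a new sample.

Fix $0\le a\le t\le T$, and let $W_j=(w_{\min(a,j)},w_{\min(t,j)},w_j)$. Let $Q_j(u)$ be the null probability of $W_j=u$. When it is positive, define
$$f_{j,u}(s)=\frac{\mathbb P(W_j=u,\,G_j\mid S=s)}{Q_j(u)},\qquad f^+_{j,u}(s)=\frac{\mathbb P(W_j=u,\,G_{j-1}\mid S=s)}{Q_j(u)} .$$
Then $f_{j,u}\le f^+_{j,u}$. As in Lemma 2.2, $f_{j,u}\le e^{3h}$, and values of null probability zero do not occur on $G_j$.

**Proposition 5.1 (Energy before the first violation).** *For $1\le j\le T$,*
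$$\sum_uQ_j(u)\,\mathcal E(f^+_{j,u})\le1+C\ell^{-3}.$$
*Also, $\mathbb P(W_j=u,\,G_{j-1})=0$ whenever $Q_j(u)=0$.*

*Proof.* The value $W_{j+1}$ is a function of $W_j$ and $Y_{j+1}$. The last assertion therefore follows from $P_\sigma\ll Q$ and the bound on $f_{j-1,u}$.

For a bounded function $\psi\ge0$ on the sphere,
$$\int\psi f^+_{j+1,u}\,d\sigma=\mathbb E_Q\Big[\frac{dP_{\psi f_{j,W_j}\sigma}}{dQ}(Y_{j+1})\ \Big|\ W_{j+1}=u\Big].$$
Square this identity, average over $u$, and apply Jensen's inequality. Under the null, $Y_{j+1}$ is independent of $W_j$, so (14) evaluates the result. Take $\psi(s)=K_{\sqrt\gamma}(\langle v,s\rangle)$ and integrate over $v\sim\sigma$.

Write $\Psi_j$ and $\Psi_j^+$ for the $Q_j$-averages of $\mathcal E(f_{j,u})$ and $\mathcal E(f^+_{j,u})$. We have shown that
$$\Psi_{j+1}\le\Psi^+_{j+1}\le\sum_uQ_j(u)\iint K_\gamma(\rho)\chi(\rho)f_{j,u}(s)f_{j,u}(s')\,d\sigma\,d\sigma .$$
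Put $r=64\gamma$, abbreviate $f=f_{j,u}$, and split the integral into three regions.

On $|\rho|\le r$, (15) bounds the contribution by $(1+3/(T\ell^3))\Psi_j$.

On $r<|\rho|\le1/2$ we have $\chi\le2e^{Z^2}$. Also $1-2\gamma|\rho|+\gamma^2$ is at most one, and it exceeds $1-2r|\rho|+r^2$ by at least $(r-\gamma)^2\ge r^2/4$. Consequently
$$K_\gamma(\rho)\le2e^{-dr^2/8}\big(K_r(\rho)+K_r(-\rho)\big).$$
For either sign, Cauchy–Schwarz and (16) give
$$\iint K_r(\pm\rho)f(s)f(s')\,d\sigma\,d\sigma\le\|f\|_{1+r}^2\le e^{6hr}\big(1+\|f\|_1^2\big)\le e^{6hr}\big(1+\mathcal E(f)\big).$$
Here $6hr-dr^2/8=-128\,d\gamma^2\le-128\ell^4$. So this region contributes at most $\varepsilon(1+\Psi_j)$.

On $|\rho|>1/2$, use $f\le e^{3h}$ and $K_\gamma\le(1-\gamma)^{-d}\le e^{2h}$. Under $\sigma\otimes\sigma$, the density of $\rho$ is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. By (15) and (11), this region contributes at most $e^{Z^2+8h-cd}\le\varepsilon$.

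Altogether, $\Psi^+_{j+1}\le(1+4/(T\ell^3))\Psi_j+2\varepsilon$. Iterate from $\Psi_0=1$. ∎

## 6 The main lower bound

*Proof of Theorem 1.3.* Work in the truncated model of Section 4.1, and put $\delta=e^{-3\ell}$. Suppose that $\mathbb P(E_{ab})\ge\delta$ for some $a<b$, and condition on this event.

Fix $a<t<b$, so that $U_t=W_b$. Since $E_{ab}\subset G_{b-1}$, formula (5) bounds the density of $\mu_t$ on $U_t=u$ by
$$\frac{Q_b(u)\,f^+_{b,u}}{\delta\,\mathbb P'(U_t=u)} .$$
Proposition 5.1 and Cauchy–Schwarz give
$$\mathbb E'\,\mathcal E(d\mu_t/d\sigma)^{1/2}\le2/\delta .$$
Apply Markov's inequality to this bound and to Lemma 2.2. Outside an event of $\mathbb P'$-probability at most $3\delta$, the energy is at most $\delta^{-4}=e^{12\ell}$, and the density is at most $e^{3h}\delta^{-2}\le e^d$. Thus $\mu_t$ is regular outside that event.

Proposition 2.3 now applies with $q$ from Proposition 4.2, $\eta=Cq(\gamma^k+\varepsilon)$, and $\beta=C\ell$. By (11), $T\eta\le Cq$. By the definition of $h$, we have $M\le h^2/\ell^4$. Hence (7) gives
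$$h\le C\big(\ell+M/q+q\big)\le C\ell+Ch/\ell^2 .$$
This is impossible for large $d$, because $h\ge\ell^2\sqrt d$. Every $E_{ab}$ therefore has probability below $\delta$, and
$$\mathbb P(G_T^c)\le T^2\delta\le d^{-3}.$$

On $G_T$ we have $L_{0T}\le e^h$. For each fixed unit vector $v$, the set $\{s:\langle v,s\rangle^2>4\gamma\}$ has $\sigma$-mass at most $2e^{-2h}$. Summing over final states gives
$$\mathbb P\{\langle\hat s,S\rangle^2>4\gamma\}\le d^{-3}+2e^{-h}.$$
Undoing the truncation adds at most $2T\varepsilon$. Since $\gamma\le\ell^{-3}$, this proves the first assertion.

For the second, take $a=t=0$ in Section 5, and put $\bar f(u)=\int f_{T,u}\,d\sigma$. Under the null, $\bar f$ has mean $\mathbb P(G_T)\ge1-d^{-3}$ and second moment at most $1+C\ell^{-3}$. So $\mathbb E_Q|\bar f-1|\le C\ell^{-3/2}$. Adding $\mathbb P(G_T^c)$ and the truncation error leaves total variation distance at most $1/\ell$. ∎

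*Proof of Corollary 1.4.* If $T\le d^{k/2}$, then $\ell=O_k(\log d)$. For $M\le d^{1+o(1)}$, the right side of (1) is then $d^{k/2-o(1)}$. Section 1.2 supplies the upper bound. ∎

## 7 A periodic application

A periodic label depends only on the high frequencies of the projection. The energy is therefore unnecessary, and the Rényi order can be proportional to $d$.

*Proof of Theorem 1.5.* Give the learner the more informative label $y=\omega\langle x,S\rangle\bmod2\pi$. Let $Q$ make this label uniform and independent of $x$. For a probability measure $\mu$ with bounded density,
$$\Delta=\frac{dP_\mu}{dQ}-1=\sum_{n\ne0}e^{-iny}\hat\mu(n\omega x).$$
By (8), the series converges absolutely for almost every $x$. Put $q=\lfloor d/4\rfloor$. The same bound gives $\|1+\Delta\|_q\le C\tau_0$, so (6) holds with $\beta=C\log d$.

Now suppose $H(\mu)\le d$. Let $m_\omega=\min\{\omega^2,d\}$ and $p_0=\lceil C_2d/m_\omega\rceil$. For large $\omega_0$ and $d_0$, we have $2\le p_0\le q$. By (9) with $\Theta=\omega$,
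$$\|\Delta\|_p\le4e^{-d/p}\qquad(p_0\le p\le q).$$
For $p<p_0$, use $\|\Delta\|_p\le\|\Delta\|_{p_0}\le4e^{-c_1m_\omega}$, where $c_1=1/(2C_2)$. The binomial theorem gives
$$\mathbb E_Q(1+\Delta)^q\le\big(1+4e^{-c_1m_\omega}\big)^q+5^qe^{-d}.$$
Hence $D_q(P_\mu\|Q)\le\eta$, where $\eta=Ce^{-c_1m_\omega}$.

Take $h=d/10$ and $\delta=e^{-c_2d}$, with $c_2$ a small absolute constant. Take the constant $c$ of the theorem much smaller than $c_1$ and $c_2$. If $\mathbb P(E_{ab})\ge\delta$, Lemma 2.2 gives $\mathbb P'\{H(\mu_t)>d\}\le\delta$ for $a<t<b$. Proposition 2.3 would then imply
$$d/10\le C(c_2d+cd+\log d),$$
which is false. Thus $\mathbb P(G_T^c)\le T^2\delta\le e^{-c_2d/2}$.

For a fixed unit vector $v$, the set $\{s:|\langle v,s\rangle|\ge1/2\}$ has $\sigma$-mass at most $2e^{-d/8}$. So the probability of success on $G_T$ is at most $2e^{h-d/8}=2e^{-d/40}$. ∎

**A consequence for small ReLU networks.** Let $\phi$ be a triangle wave, and let $\omega_0\le\omega\le\sqrt d$. On $|z|\le\omega$, the function $\phi(\omega z)$ agrees with a one-hidden-layer ReLU network that has biases and $O(\omega^2)$ units. All $T$ labels of the two models coincide except with probability at most $2Te^{-\omega^2/2}$.

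We may assume $c\le1/4$. A one-pass learner with at most $cd^2$ bits and at most $e^{c\omega^2}$ exact Gaussian samples of this network then achieves $|\langle\hat s,S\rangle|\ge1/2$ with probability at most $e^{-cd}+2e^{-\omega^2/4}$.
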